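# A quantum approximation scheme for the permanent of a non-negative matrix in time Õ(n² + n/ε)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the permanent of any $n\times n$ matrix with non-negative entries can be approximated within relative error $\varepsilon$ by $\tilde O(n^2)$ classical arithmetic operations, followed by $\tilde O(n/\varepsilon)$ steps of a quantum random-access machine. After the same classical stage, each approximately distributed random perfect matching costs $\tilde O(n)$ quantum steps.

## 1. PROBLEM DESCRIPTION AND HISTORY

Let $A=(a(u,v))$ be an $n\times n$ matrix with non-negative entries. Its permanent,
$$\operatorname{per}(A)=\sum_{\sigma\in S_n}\prod_u a(u,\sigma(u)),$$
is the total weight of the perfect matchings between rows and columns. Exact evaluation is #P-hard [27]. Building on [15], Jerrum, Sinclair and Vigoda [16] gave a fully-polynomial randomized approximation scheme (fpras). For fixed accuracy its running time was reduced to $\tilde O(n^7)$ in [3] and to $\tilde O(n^6)$ in [7]. The fastest published scheme, by Chen, Guo, Vigoda and Yang [6], takes time $\tilde O(n^3\varepsilon^{-2})$.

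These schemes first learn weights that make perfect matchings likely, and then estimate a telescoping product. Quantum walks are known to speed up the estimation of such products [9, 21]. We reduce the learning to $\tilde O(n^2)$ classical operations and the estimation to $\tilde O(n/\varepsilon)$ quantum steps.

We treat learning as the minimization of a convex function of $n$ column scalings. The minimization uses Nesterov's acceleration [22], with a preconditioner accumulated as in the online Newton method [13]. Our preconditioner is a graph Laplacian formed from sampled alternating paths. The scalings it finds give an annealing schedule with $O(\log n)$ segments. On a segment where matchings have about $G$ holes, the schedule has $\tilde O(\sqrt G)$ points, and a quantum walk handles each in $\tilde O(n/\sqrt G)$ steps. We add the logarithms of all the ratios in a single phase, so the number of ratios costs no accuracy.

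The closest earlier work is [6]. Its sampler already combines one-sided scaling, a spectral gap from a Bochner identity, and a cost bound from real-rootedness. Other borrowed ideas are credited where they are used.

Classical arithmetic operations, including $\exp$, $\ln$ and drawing a random number, have unit cost. A quantum step is an elementary gate or a random access to quantum memory, as in [1]. That memory may be loaded with tables from the classical stage. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and $\log(2a_{\max}/a_{\min})$, where $a_{\max}$ and $a_{\min}$ are the extreme positive entries. We do not claim a strongly polynomial bound or a bound on bit operations.

**Theorem 1.** *In this model there is a classical randomized algorithm which, given a non-negative $n\times n$ matrix $A$, performs $\tilde O(n^2)$ operations and succeeds with probability at least $9/10$. On success it either correctly reports that $\operatorname{per}(A)=0$, or builds tables from which, for any $\varepsilon\in(0,1)$:*

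*(i) $\tilde O(n/\varepsilon)$ quantum steps estimate $\operatorname{per}(A)$ within relative error $\varepsilon$, with probability at least $9/10$;*

*(ii) $\tilde O(n)$ quantum steps produce a perfect matching whose law is within variation distance $\varepsilon$ of the law proportional to weight.*

Thus relative error $1/n$ is reached in time nearly linear in the number of entries. The cost in (ii) is nearly linear in the size of the output.

Without a quantum machine, the same tables give an fpras with running time $\tilde O(n^2\varepsilon^{-2})$ (see section 3). There is a specific obstacle to lowering that term classically. Applying a scheme to the direct sum of $t$ copies of $A$ and taking the $t$-th root divides the error by about $t$. A classical bound of $\operatorname{poly}(n)+n^{2-c}\varepsilon^{-2}$ would therefore give $\operatorname{poly}(n)\,\varepsilon^{-2+c'}$ for some $c'>0$, which beats the Monte Carlo rate.

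Section 2 introduces the distributions and Markov chains. Sections 3 and 4 describe the classical and quantum stages and prove Theorem 1. Sections 5 and 6 contain the deferred analysis of the chains and of the scaling procedure.

## 2. WEIGHTED MATCHINGS AND MARKOV CHAINS

We assume that $n$ exceeds a suitable constant. A quantity is *negligible* if it can be made at most $n^{-c}$ for any desired constant $c$, or at most $(\varepsilon/n)^c$ in steps that depend on $\varepsilon$. We write $|w|$ for the Euclidean norm, $\|w\|_H^2=w^{T}Hw$, and $\ell_\pm=\max(\pm\ell,0)$.

### 2.1 Weighted matchings

Maximum-weight bipartite matching and negative-weight shortest paths, with integer weights bounded by $W$, take time $\tilde O(n^2\log^2W)$ [5]. Applied to the weights $\lfloor\log_2a(u,v)\rfloor$, they either show that $\operatorname{per}(A)=0$ or give an optimal perfect matching with dual variables. After permuting and scaling, we may therefore assume that
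$$a(u,u)=1\qquad\text{and}\qquad a(u,v)\le2 .$$

A vertex not covered by a matching $M$ is *free*, and $k=n-|M|$ is the number of free rows. A *configuration* $X$ is a matching together with a *pointer* from each free row to some column. Let $X(u)$ be the partner or pointer of row $u$. The *charge* $q_v$ of column $v$ is the number of pointers to $v$, minus one if $v$ is free.

For $\theta\in\mathbb R^n$ and $\eta=\delta^2>0$, give $X$ the weight
$$\eta^{k}e^{\langle\theta,q\rangle}\prod_ua(u,X(u)).$$
We consider only configurations of positive weight. Let $Z(\theta,\eta)$ be their total weight and $\pi$ the corresponding distribution, and put
$$\Phi(\theta,\eta)=\ln\frac{Z(\theta,\eta)}{\operatorname{per}(A)}\ \ge0 .$$
The matching is perfect with probability $e^{-\Phi}$. The function $\Phi$ increases with $\eta$ and is convex in $(\theta,\ln\eta)$. In $\theta$, its gradient is $\mathbb Eq$ and its Hessian is $H=\operatorname{Cov}q$.

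Put $r_u=\sum_va(u,v)e^{\theta_v}$ and $P(u,v)=a(u,v)e^{\theta_v}/r_u$. Then $\pi(M)\propto\prod_{e\in M}(P(e)/\eta)$, and given $M$ the pointers are independent with laws $P(u,\cdot)$. Let $p_v^+$ be the expected number of pointers to $v$, let $p_v^-=\Pr(v\text{ is free})$, and let $d_v=p_v^++p_v^-$.

For a positive entry $e=(u,v)$ put $\ell_e(\theta)=\ln a(u,v)+\theta_v-\theta_u$, and let $U(\theta)=\sum_e\ell_e(\theta)_+$. The empty matching has total weight $\eta^n\prod_u\sum_ve^{\ell_{uv}}$, and $\ell_{uu}=0$. Hence
$$\Phi(\theta,\eta)=O(n\log n)\ \text{ and }\ \eta\ge n^{-3}\quad\text{imply}\quad U(\theta)=O(n^2\log n).\tag{1}$$

Let $p(z)=\prod_u\sum_va(u,v)z_v$ and $T_v=\eta+z_v\partial_v$. Then $Z=(T_1\cdots T_np)/(z_1\cdots z_n)$ at $z_v=e^{\theta_v}$. The polynomial $p$ is *stable*, meaning that it has no zero with all variables in the open upper half-plane. Differentiation and real substitution preserve stability or give zero [28]. Each $T_v$ also preserves it, because $\operatorname{Im}(\eta/z_v+\partial_vf/f)<0$ in that region when $f$ is stable.

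**Lemma 2.** *Fix $\theta$ and $\eta$.*

*(i) $\mathbb Ek\le\Phi$ and $\ln\mathbb Ee^{k}\le2\,\mathbb Ek$.*

*(ii) $\min(p_v^+,p_v^-)\le\delta$ for every $v$.*

*(iii) Let $X,X'\sim\pi$ be independent. Each component $C$ of $M\cup M'$ contributes to $q(X)-q(X')$ a vector $b_C$ that is zero or a difference of two unit vectors. Moreover $\mathbb E\sum_Cb_Cb_C^T=2H$ and $H\preceq2\operatorname{diag}(d)$.*

*(iv) The remainder $\Phi(\theta+w,\eta)-\Phi(\theta,\eta)-\langle\mathbb Eq,w\rangle$ is at least $\|w\|_H^2/(4+4\|w\|_\infty)$. It is $O(\|w\|_H^2)$ if $\|w\|_\infty\le1$.*

**Proof.** (i) By Heilmann and Lieb [14], $e^\Phi=\prod_i(1+\kappa_i\eta)$ with $\kappa_i\ge0$ independent of $\eta$. So $k$ is distributed as a sum of independent Bernoulli variables with means $\kappa_i\eta/(1+\kappa_i\eta)\le\ln(1+\kappa_i\eta)$.

(ii) Apply every operator except $T_v$ to $p$. Substitute $z_v=te^{\theta_v}$, and $z_{v'}=e^{\theta_{v'}}$ otherwise. The result $f(t)$ is real-rooted, so $ff''\le f'^2$. At $t=1$,
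$$p_v^-=\frac{\eta f}{\eta f+f'},\qquad p_v^+=\frac{\eta f'+f''}{\eta f+f'}\le\frac{f'}f .$$
Thus $p_v^+p_v^-\le\eta$.

(iii) Attribute each pointer to its row. Cycles, common edges and isolated columns contribute nothing. An isolated row contributes its two pointers with opposite signs. The two ends of a path also contribute with opposite signs.

Exchanging $X$ and $X'$ on a component preserves the joint weight and negates $b_C$. So the $b_C$ carry independent uniform signs, which gives the identity. The expected number of ends at $v$ is at most $2d_v$, which gives the inequality.

(iv) The remainder equals $\ln\mathbb Ee^{\langle w,q-\mathbb Eq\rangle}$. Averaging over the signs and applying Jensen's inequality bounds it below by $\mathbb E\sum_C\ln\cosh(\langle w,b_C\rangle/2)$. Now use $\ln\cosh s\ge s^2/(2+2|s|)$.

For the upper bound we use a reflection argument of Michelen and Sahasrabudhe [20]. The polynomial $T_1\cdots T_np$ is homogeneous and stable, so $\psi(s)=\ln\mathbb Ee^{s\langle w,q\rangle}$ is analytic for $|\operatorname{Im}s|<\pi/2$. Fix $0<b<\pi/4$ and consider the harmonic function
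$$\operatorname{Re}\psi(s)-\operatorname{Re}\psi(\bar s+2ib)\qquad(0\le\operatorname{Im}s\le b).$$
It is non-negative on the lower edge, vanishes on the upper edge and tends to zero at infinity. It is therefore non-negative, and its derivative across the upper edge gives $\operatorname{Im}\psi'\ge0$ there.

Expand $\psi'(s+\zeta)=\sum_jc_j\zeta^j$ about a real $s$. Then $\sum_jc_j2^{-j}\sin j\alpha\ge0$ on $[0,\pi]$. Integrating against $2\sin\alpha\pm\sin2\alpha$ gives $|c_2|\le4c_1$. Hence $|\psi'''|\le8\psi''$, and $\psi''\le e^8\|w\|_H^2$ on $[0,1]$. $\square$

The next lemma finds a good scaling near any moderately good one. Its first step adapts an induction of Gurvits [12].

**Lemma 3.** *Suppose $n^{-3}\le\eta\le1$, $\delta n\le G$ and $\Phi(x,\eta)\le G$. Then some $x^*$ satisfies $\Phi(x^*,\eta)\le3\delta n$ and $\|x^*-x\|_\infty=O(G+\log n)$.*

**Proof.** We first show that every non-negative matrix with positive permanent has a scaling with $\Phi\le2\delta n$. Let $F_j$ be the coefficient of $z_{j+1}\cdots z_n$ in $T_1\cdots T_jp$, divided by $z_1\cdots z_j$. Then $F_0=\operatorname{per}(A)$ and $F_n=Z$.

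For fixed positive $z_1,\dots,z_{j-1}$ we have $F_j=(\eta f+z_jf')/z_j$, where $f(z_j)$ is real-rooted, has non-negative coefficients, and satisfies $f'(0)=F_{j-1}$. If $f(0)>0$, its coefficients are dominated by those of $f(0)\exp(z_jf'(0)/f(0))$. The choice $z_j=\delta f(0)/f'(0)$ then gives
$$F_j\le(1+\delta)e^\delta F_{j-1}\le e^{2\delta}F_{j-1}.$$
If $f(0)=0$, a small $z_j$ gives the same bound. This proves the claim.

For the rest of this proof, rescale so that $x=0$ and all row sums are 1. The matchings with $j$ free rows then have total $A$-weight $m_j\le e^G\eta^{-j}\operatorname{per}(A)$. Form $A'$ by adding $\xi=e^{-G}\eta\delta/(2n)$ to every entry. Then
$$\operatorname{per}(A')=\sum_jm_j\,j!\,\xi^j\le(1+\delta)\operatorname{per}(A).$$
Take $x^*$ from the claim applied to $A'$. Since $Z$ increases with the entries, $\Phi(x^*,\eta)\le3\delta n$ for $A$.

In a perfect matching of $A'$, free the partner of a column $v'$ and point it to another column $v$. This injection multiplies the weight by at least $\eta\xi e^{x^*_v-x^*_{v'}}/2$, so that factor is at most $e^{2\delta n}$. Adding a constant to all coordinates of $x^*$ does not change $Z$, and the distance bound follows. $\square$

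### 2.2 Markov chains

We use continuous-time versions of the moves of [15].

1. Each edge of the matching is deleted at rate $\eta$.
2. Each free row $u$ takes column $v$ at rate $P(u,v)$, freeing the partner of $v$ if there is one.
3. Each matched row $u$ moves to each free column $v$ at rate $\kappa_uP(u,v)$, where the $\kappa_u\in[1,11]$ are fixed.

The *basic chain* uses moves 1 and 2, and the *full chain* uses all three. Both are reversible with respect to $\pi$. The following three lemmas hold for every $\theta$ and are proved in section 5.

**Lemma 4.** *Let $-\mathcal L$ generate the basic chain. Its spectral gap is at least $\eta$, and $\operatorname{tr}e^{-t\mathcal L}\le\sum_{j=0}^n(n^3e^{-\eta t})^j$.*

This has two consequences.

- **Independent samples.** At stationarity, the $\chi^2$ distance of $(M_0,M_t)$ from $\pi\otimes\pi$ is $\operatorname{tr}e^{-2t\mathcal L}-1$. A run of length $\tilde O(1/\eta)$ therefore turns one sample into two independent ones, up to negligible error. We always keep one unused sample, independent of all the data used so far.
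- **Changing the parameters.** Suppose that sample has law $\nu$ and $\ln\sum\nu^2/\pi\le B$. A run of length $\tilde O((1+B)/\eta)$ makes its law negligibly close to $\pi$. The relative entropy stays at most $B$, so $k$ has mean at most $B+\ln\mathbb E_\pi e^k$ throughout. The expected rate of moves is thus at most $\eta n+B+2\mathbb E_\pi k$.

For $\eta\le1$, a *survey* runs the full chain from stationarity for time $\tau=\Theta(\eta^{-1}\log n)$. It takes $m=\Theta(\delta^{-1}\log^2n)$ snapshots at independent uniform times and gives each fresh pointers. Let $\hat p_v^\pm$ be the resulting empirical values.

**Lemma 5.** *With suitable constants, and except with negligible probability, $|\hat p_v^\pm-p_v^\pm|\le p_v^\pm/10+\delta$ for all $v$.*

**Lemma 6.** *At stationarity, moves of type 3 occur at expected rate at most $22\,\mathbb Ek$.*

We analyze the classical stage as if samples were exact and the cited randomized subroutines never failed. By coupling, this changes probabilities negligibly.

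## 3. THE CLASSICAL STAGE

Let $\Lambda=\lceil C_0\ln n\rceil$ for a large constant $C_0$. Constants in $O(\cdot)$ do not depend on $C_0$, and we take $n\ge\Lambda^{10}$. Let $G_0=2^I$ be the least power of two above $n\ln(4n^2)$. Then $\Phi(0,\eta)\le G_0$ for $\eta\le n$, because $Z(0,\eta)\le\prod_u(1+\eta)r_u$.

The procedure in figure 1 halves a bound $G$ on $\Phi$. Its parameters are
$$\delta=\frac G{\Lambda^5n},\quad R=\Lambda G,\quad D=\Lambda^2G,\quad K=\Lambda^3G,\quad N_t=\Lambda^4G+t,\quad T=\Lambda^5G,$$
together with $\gamma=1/N_0$ and $\rho=\Lambda\gamma\delta$. It maintains a Laplacian $S_t$. Let $B_t(z,z')=\omega_t(z)-\omega_t(z')-\langle\nabla\omega_t(z'),z-z'\rangle$, where
$$\omega_t(z)=\tfrac12\|z\|_{S_t}^2+\rho R^2\sum_v\cosh\frac{z_v-x_{0,v}}R .$$

> Set $z_0\leftarrow x_0$ and $S_0\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Set $y_t\leftarrow(N_{t-1}x_{t-1}+z_{t-1})/N_t$. Move the sampler to $\theta=y_t$ and take three independent surveys.
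> 2. Let $s_{t,v}$ be the sign of the mean charge of $v$ in the first survey if its absolute value is at least $40\delta$, and zero otherwise.
> 3. Let $g$ be the mean charge vector of the second survey. Pair its snapshots with those of the third, and let $L_t$ be the mean of $\sum_Cb_Cb_C^T$ over the pairs.
> 4. Choose $j$ uniformly modulo $n$. Call an entry $(u,v)$ *active* if $v\equiv u+j$ and $\ell_{uv}(z_{t-1})>0$. Summing over active entries, set $g^\circ\leftarrow\delta\sum(e_v-e_u)$ and $L_t^\circ\leftarrow\delta\sum(e_v-e_u)(e_v-e_u)^T$.
> 5. Let $z_t$ minimize $\langle g+g^\circ,z\rangle+\frac\gamma2\|z-y_t\|^2_{L_t}+\frac\gamma2\|z-z_{t-1}\|^2_{L^\circ_t}+B_{t-1}(z,z_{t-1})$.
> 6. Set $x_t\leftarrow(N_{t-1}x_{t-1}+z_t-Ks_t)/N_t$.
> 7. Let $S_t$ be a Laplacian with $\tilde O(n)$ edges such that $\frac\gamma2\sum_{i\le t}(L_i+L_i^\circ)\preceq S_t\preceq S_{t-1}+\gamma(L_t+L_t^\circ)$.
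>
> Output $x_T$.

*Figure 1: The scaling procedure.*

Step 2 corrects columns that carry unusually large charge. Step 4 limits how often the scaled entries change, so that we need not inspect the whole matrix in each round. The main technical result, proved in section 6, is the following.

**Theorem 7.** *Let $G\le G_0$ be a positive integer. Given $x_0$ with $\Phi(x_0,\delta^2)\le G$ and a sample at these parameters, the procedure has $\|x_T-x_0\|_\infty=\tilde O(G)$. With probability $1-O(1/\Lambda)$ it uses $\tilde O(n^2)$ operations and $\Phi(x_T,\delta^2)\le G/2$.*

To simulate the chains we must follow the entries as $\theta$ changes. Put $\sigma(\ell)=\ell_+-\ln(1+\ell_-)$. The *movement* of a sequence of vectors $\theta$ is the sum, over entries $e$, of the total variation of $\sigma(\ell_e(\theta))$ along the sequence. The next lemma is also proved in section 6.

**Lemma 8.** *Suppose $J$ vectors $\theta$ arrive one at a time, with consecutive ones at $\ell_\infty$ distance at most 1. In $\tilde O(n^2+nJ+\text{movement})$ operations we can maintain numbers $\hat\ell_e$ such that either $|\hat\ell_e-\ell_e|\le1$ or both are at most $-2\ln n$.*

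For each row $u$ we keep the weights $e^{\hat\ell_{uv}}+n^{-2}$ in a binary tree of partial sums, with total $\alpha_u$. Each $e^{\ell_{uv}}$ is at most $e$ times its weight, and $\alpha_u\le4\sum_ve^{\ell_{uv}}$. Rejection sampling therefore draws from $P(u,\cdot)$ in $\tilde O(1)$ expected operations.

Put $G_i=2^{I-i}$ and $\eta_i=(G_i/\Lambda^5n)^2$. Starting from $\theta_0=0$, repeated use of Theorem 7 gives $\theta_1,\dots,\theta_I$ with $\Phi(\theta_i,\eta_i)\le G_i$. Join the points
$$(0,n),\ (\theta_0,\eta_0),\ (\theta_1,\eta_1),\ \dots,\ (\theta_I,\eta_I)$$
by segments that are straight in $(\theta,\ln\eta)$.

On the segment ending at $(\theta_i,\eta_i)$, write $G=2G_i$ and let $\psi(s)$, $0\le s\le1$, be the value of $\Phi$. Then $\psi$ is convex, $0\le\psi\le G$, and throughout the segment
$$n+G/\eta=\tilde O(n^2/G).\tag{2}$$
On a segment from $(\theta,\eta)$ to $(\theta',\eta')$ the weights vary as $e^{sY}$, where $Y=\langle\theta'-\theta,q\rangle+k\ln(\eta'/\eta)$. This statistic is polynomially bounded.

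**Lemma 9.** *Given a sample at the start of a segment, $\tilde O(n^2\varepsilon^{-2})$ expected operations produce a sample at its end. Except with negligible probability, they also give estimates of all $\psi(s)-\psi(0)$ within $\varepsilon$.*

**Proof.** Cut $[0,1]$ into the pieces $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Stop when the two remaining end intervals have negligible effect. Divide each piece into $N=\tilde\Theta(G/\varepsilon^2)$ equal steps.

Within distance $l/2$ of a piece of length $l$, convexity gives $|\psi'|\le2G/l$. So for $\Delta=l/N$, the second differences $\psi(s+\Delta)-2\psi(s)+\psi(s-\Delta)$ sum to at most $4G/N$ over the grid points of the piece. Consecutive distributions therefore have bounded $\chi^2$ distance. By Lemmas 2(i) and 4 and equation (2), each step and each new sample costs $\tilde O(n^2/G)$. Each $\ell_e$ is monotone along the segment, so (1) bounds the movement by $\tilde O(n^2)$.

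Take an independent sample at each grid point. The partial products of the values $e^{\Delta Y}$ estimate $e^{\psi(s)-\psi(0)}$. The logarithm of their relative second moment is a sum of second differences, and is thus at most a small constant times $\varepsilon^2$. Take medians of logarithmically many copies, and interpolate their logarithms linearly between grid points. Interpolation adds an error of at most $4G/N$. $\square$

At $(0,n)$ the empty matching has probability at least $(1+1/n)^{-n}\ge1/e$, so it is a suitable start for the first sample. We alternate Lemma 9, with $\varepsilon=1$, and Theorem 7, setting aside a sample before each use of the theorem. There are $O(\log n)$ uses. For large $C_0$, Markov's inequality shows that all this succeeds within $\tilde O(n^2)$ operations with probability at least $9/10$.

At the last point $\Phi\le1$, so perfect matchings have probability at least $1/e$. We have
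$$\operatorname{per}(A)=\frac{n^n\prod_u\sum_va(u,v)}{\Pr_{0,n}(M=\emptyset)}\cdot\frac{Z(\theta_I,\eta_I)}{Z(0,n)}\cdot\Pr\nolimits_{\theta_I,\eta_I}(M\text{ is perfect}).\tag{3}$$
Lemma 9 and direct sampling now give the classical fpras mentioned in section 1. For the quantum stage we need a shorter schedule, in the spirit of [25].

**Corollary 10.** *Within the same $\tilde O(n^2)$ operations we can choose $\tilde O(\sqrt G)$ points on each segment, including its ends, so that consecutive distributions satisfy $\sum_X\sqrt{\pi_j(X)\pi_{j+1}(X)}=\Omega(1)$. We also obtain numbers $c_j=\ln(Z_{j+1}/Z_j)+O(1)$, and the row trees at every chosen point.*

**Proof.** For points $s<s'$ the overlap is $e^{-\beta/2}$, where $\beta=\psi(s)+\psi(s')-2\psi((s+s')/2)$. We know $\beta$ within 4. Starting from $[0,1]$, bisect any interval whose estimate exceeds 5. The final intervals have $\beta\le9$.

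A bisected interval of length $l$ has $\beta>1$, so $\psi'$ increases across it by at least $2/l$. At distance at least $l\sqrt G$ from both ends of $[0,1]$ we have $|\psi'|\le\sqrt G/l$. Hence only $O(\sqrt G)$ intervals of each length are bisected. There are $O(\log n)$ lengths, since $Y$ is polynomially bounded.

Finally, apply Lemma 8 to the fine grid with the chosen points inserted. Copying each modified root-to-leaf path keeps every version of the row trees, at logarithmic overhead. $\square$

## 4. THE QUANTUM STAGE

A unitary $V$ *encodes* a Hermitian operator $W$ on the range of a projector $\Pi$ if $\Pi V\Pi=W$. A *call* is a controlled use of $V$, of $V^{-1}$, or of the reflection about $\Pi$. We use three standard facts, each with negligible error.

- **Q1** [11]. If $f$ is a real polynomial of degree $d$ with $|f|\le1/2$ on $[-1,1]$, then $O(d)$ calls encode $f(W)$. Also, $\tilde O(1)$ calls apply $e^{itW}$ for $|t|\le1$.
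- **Q2** [11]. If $\|\Pi|\phi\rangle\|=\Omega(1)$, then $\tilde O(1)$ controlled reflections about $|\phi\rangle$ and $\Pi$ map $|\phi\rangle$ to its normalized projection.
- **Q3** [26, 19]. Suppose $V=V^{-1}$, the top eigenvalue of $W$ is negligibly close to 1, and all others are at most $1-\Delta$. Then $\tilde O(\Delta^{-1/2})$ calls reflect about the top eigenvector.

We store a configuration as arrays of partners and pointers, together with three fixed binary trees of partial sums. These count the free rows, count the matched columns, and add up the statistic $Y$ of the current segment. The record is a function of the configuration, and a move updates it reversibly in $\tilde O(1)$ steps. When the segment changes, the last tree is recomputed in $\tilde O(n)$ steps. Write $|\pi\rangle=\sum_X\sqrt{\pi(X)}\,|X\rangle$.

**Lemma 11.** *At any point chosen in Corollary 10, reflection about $|\pi\rangle$ takes $\tilde O(n/\sqrt G)$ steps, with negligible error.*

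**Proof.** Extend the basic chain to configurations. A row receives a fresh pointer when it is freed and loses its pointer when it is matched. While free, it redraws its pointer at rate $\eta$.

This chain is reversible. Its generator preserves the space of functions of $M$, where the gap is at least $\eta$ by Lemma 4. On the orthogonal complement, the redrawing alone gives a Rayleigh quotient of at least $\eta$. So the extended chain has gap at least $\eta$.

By Lemma 2(i), configurations with $k>k_0$ have negligible probability for some $k_0=\tilde O(G)$. At all other configurations the total rate is at most $\Gamma=\eta n+(1+\eta)k_0$. For these configurations let
$$V_0|X\rangle|0\rangle=|X\rangle\sum_\mu\sqrt{\operatorname{rate}(\mu)/\Gamma}\ |\mu\rangle .$$
Here $\mu$ ranges over the moves from $X$, including their choice of new pointer, and over an idle move that takes the remaining rate.

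The map $V_0$ costs $\tilde O(1)$ steps. Descending the counting trees prepares uniform superpositions of free rows or of matched columns. To prepare $\sum_v\sqrt{P(u,v)}\,|v\rangle$, descend the stored row tree and rotate an ancilla according to the acceptance probability of rejection sampling. The total acceptance probability is $\Omega(1)$, so Q2 completes the preparation and clears the ancilla.

Let $S$ be the involution that performs $\mu$ and replaces it by the reverse move. Let $\Pi$ impose $k\le k_0$ and zero ancillas. Then $V_0^{-1}SV_0$ encodes the principal submatrix, on $\{k\le k_0\}$, of the symmetrized transition matrix with probabilities $\operatorname{rate}/\Gamma$.

By interlacing, the second eigenvalue of this submatrix is at most $1-\eta/\Gamma$. The truncation of $|\pi\rangle$ has Rayleigh quotient negligibly close to 1, so it is negligibly close to the top eigenvector. Now apply Q3, noting that $\Gamma/\eta=\tilde O(n^2/G)$ by (2). $\square$

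**Proof of Theorem 1.** The classical stage was described in section 3. Number its chosen points $0,\dots,J$.

The normalized projection of $|\pi_0\rangle$ on $\{M=\emptyset\}$ is a product of pointer states, and can be prepared in $\tilde O(n)$ steps. Running Q2 backwards turns it into $|\pi_0\rangle$. By Corollary 10, Q2 also takes each $|\pi_j\rangle$ to $|\pi_{j+1}\rangle$. Each segment costs $\tilde O(\sqrt G)\cdot\tilde O(n/\sqrt G)$, so we reach $|\pi_J\rangle$ in $\tilde O(n)$ steps.

Measuring this state gives a perfect matching with probability at least $1/e$, and conditionally its law is proportional to weight. Repeating $O(\log(2/\varepsilon))$ times, and returning the diagonal if every trial fails, proves (ii).

For (i) we use Bennett's identity [2]. Let $Y_j$ be the logarithm of the ratio of the weights of a configuration at points $j+1$ and $j$. It is a known multiple of the stored value $Y$. Put
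$$a_j=\mathbb E_{\pi_j}\min(1,e^{Y_j-c_j}),\qquad b_j=\mathbb E_{\pi_{j+1}}\min(1,e^{c_j-Y_j}).$$
Then $Z_{j+1}/Z_j=e^{c_j}a_j/b_j$. Both means are at least a constant times $\sum_X\min(\pi_j(X),\pi_{j+1}(X))$. By Cauchy–Schwarz this sum is at least half the squared overlap.

By (3), it remains to estimate a signed sum
$$\Sigma=\sum\pm\ln a$$
within $\varepsilon/2$. Each of its $2J+2$ terms has $a=\mathbb E_{\pi_j}f=\Omega(1)$ for some $j$, where $0\le f\le1$ is computable in $\tilde O(1)$ steps.

We convert each term into a phase, as in [10]. An ancilla rotation has matrix element $1-f(X)$ at $|0\rangle$. With $\Pi$ the projector on $|\pi_j\rangle|0\rangle$, it encodes the scalar $1-a$.

The polynomial $\sum_{i\le d}x^i/i$ is bounded by $1+\ln d$ on $[-1,1]$. For logarithmic $d$, its value at $1-a$ is negligibly close to $-\ln a$. So Q1 encodes $-\ln a/(2+2\ln d)$. Repeating its second part multiplies $|\pi_j\rangle$ by $e^{\pm it\ln a}$ using $\tilde O(1+t)$ reflections, and leaves the state otherwise unchanged.

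Now traverse the schedule once, and apply all these phases under the control of one qubit. That qubit acquires the phase $e^{it\Sigma}$ in $\tilde O((1+t)n)$ steps. Logarithmically many traversals determine this phase to small constant accuracy.

Since $|\Sigma|=O(J)$, we may start with $t$ a small constant times $1/J$ and double it until it reaches a large constant times $1/\varepsilon$. Each estimate resolves the ambiguity in the next, as in Kitaev's procedure [18]. This determines $\Sigma$ within $\varepsilon/2$ in $\tilde O(n/\varepsilon)$ steps. The errors of the polynomially many subroutine calls add up to a negligible amount. $\square$

## 5. ANALYSIS OF THE MARKOV CHAINS

The spectral gap in Lemma 4 comes from the Bochner method of [4], as does the gap in [6]. We keep the second-order term of that method in order to bound the trace.

**Proof of Lemma 4.** Label each column by its partner, or by $*$ if it is free. Put $\lambda_{vu}=P(u,v)$ and $\lambda_{v*}=\eta$. A matching has weight equal to the product of its label weights. Column $v$ changes to an available label $s$ at rate $\lambda_{vs}$. We allow arbitrary non-negative $\lambda_{vu}$ and at most $n$ rows and columns, and we use unnormalized weights in inner products.

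Write $\mathcal E(\phi)=\langle\phi,\mathcal L\phi\rangle$. For a column $v$ and a pair $\{s,t\}$ of labels, let $\phi_{vst}$ be the difference between the values of $\phi$ when $v$ has these two labels. It is a function on the smaller system obtained by deleting $v$ and any rows among $s,t$. We have
$$\mathcal E(\phi)=\sum_{v,\{s,t\}}\lambda_{vs}\lambda_{vt}\|\phi_{vst}\|^2,$$
and we claim that
$$\|\mathcal L\phi\|^2\ge\sum_{v,\{s,t\}}\lambda_{vs}\lambda_{vt}\bigl(\eta\|\phi_{vst}\|^2+\mathcal E(\phi_{vst})\bigr).\tag{4}$$
Expand the left side over ordered pairs of moves. There are three cases.

*Both moves act on the same column $v$.* Fix the other labels, and let $W$ be the total weight of the labels that $v$ may then carry. The contribution is the weight of the other labels times $W\sum_{\{s,t\}}\lambda_{vs}\lambda_{vt}\phi_{vst}^2$.

*The moves give the same row to different columns.* The sum of these cross terms is at least minus the sum of the corresponding squares. That subtracts from the factor $W$ only the weights of the row labels among $s,t$. At least $\eta$ remains.

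*The moves commute.* They span a square of four states. The four corners contribute the squared second difference of $\phi$, multiplied by the four label weights and the weight of the other labels. These terms add up to the second term of (4).

Let $\mathcal L'$ be the direct sum of the operators of the smaller systems. There are at most $n^3$ of them. Apply (4) on the span of the first $j$ non-constant eigenfunctions of $\mathcal L$. The map $\phi\mapsto(\phi_{vst})$ is injective there. By the min–max principle, the $j$-th positive eigenvalue of $\mathcal L$ is at least $\eta$ plus the $j$-th eigenvalue of $\mathcal L'$.

This gives the gap, and also $\operatorname{tr}e^{-t\mathcal L}\le1+e^{-\eta t}\operatorname{tr}e^{-t\mathcal L'}$. Induction on the number of columns completes the proof. $\square$

**Proof of Lemma 5.** Let $\mathcal E$ now be the Dirichlet form of the full chain under $\pi$. Fix a vertex $x_0$, and let $\pi'$ be $\pi$ conditioned on $x_0$ being free. We first prove that
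$$\bigl|\,\|\phi\|_{L^2(\pi')}-\|\phi\|_{L^2(\pi)}\bigr|\le2\sqrt{\mathcal E(\phi)/\eta}.\tag{5}$$

Take independent $M\sim\pi'$ and $M'\sim\pi$. Their component at $x_0$ is a path $x_0,y_1,x_1,\dots$ with $x_{i-1}y_i\in M'$. Insert these edges into $M$ in order, each time deleting the edge in the way. Each insertion of an edge $e$ is a move of rate at least $P(e)$. The final matching $M''$ has law $\pi$, because exchanging the component is a weight-preserving bijection.

Let $\Gamma_i=(x_0,y_1,\dots,x_{i-1})$. Let $h_i$ be the probability that $y_i$ is free in the model with activities $P/\eta$ and with the vertices of $\Gamma_i$ deleted. Put $h(\Gamma_i)=h_1+\dots+h_{i-1}$. Since $\sum_ih_ie^{-h(\Gamma_i)}\le2$, Cauchy–Schwarz gives
$$(\phi(M)-\phi(M''))^2\le2\sum_i\frac{e^{h(\Gamma_i)}}{h_i}(\Delta_i\phi)^2,\tag{6}$$
where $\Delta_i\phi$ is the change at step $i$.

Consider the event that the procedure, having followed $\Gamma=\Gamma_i$, inserts $xy$ into a given matching $N$. Comparing products of activities shows that its probability is
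$$\pi(N)\,\frac{P(xy)}\eta\,h_i\,\pi'(\Gamma),$$
where $\pi'(\Gamma)$ is the $\pi'$-probability of containing $y_1x_1,\dots,y_{i-1}x_{i-1}$.

For fixed $N$ and $x$ we have $\sum_\Gamma\pi'(\Gamma)e^{h(\Gamma)}\le1$. To see this, draw $N'\sim\pi'$ and explore from $x_0$, alternating between edges of $N$ and $N'$. At $y_j$ the exploration dies with conditional probability $h_j$. Since $(1-h_j)e^{h_j}\le1$, the survival indicator times $e^{h_1+\dots+h_j}$ is a supermartingale. Stop it on reaching a vertex that is free in $N$.

The expectation of (6) is therefore at most $4\mathcal E(\phi)/\eta$, and (5) follows from the triangle inequality.

Now let $V$ be a non-negative combination of indicators that vertices are free, with $\mathbb EV=1$. For $\|\phi\|_{L^2(\pi)}=1$, inequality (5) gives
$$|\mathbb E(V\phi^2)-1|\le\tfrac1{40}+164\,\mathcal E(\phi)/\eta .$$
The Feynman–Kac bound for a stationary chain [29] states that
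$$\ln\mathbb E\exp\int_0^\tau f(M_t)\,dt\le\tau\sup_{\|\phi\|=1}\bigl(\mathbb E(f\phi^2)-\mathcal E(\phi)\bigr).$$
Take $f=\pm\eta(V-1)/164$. Markov's inequality shows that the time average of $V$ differs from 1 by more than $1/20$ with probability at most $2e^{-\eta\tau/6560}$. This applies, after normalization, both to the indicator that $v$ is free and to $\sum_{u\text{ free}}P(u,v)$.

Given the trajectory, the snapshots are independent. Lemma 2(iii) and (iv) give $\ln\mathbb Ee^{q_v}=O(d_v)$. So the number of pointers to $v$ may be truncated at $O(p_v^++\log n)$ with negligible effect. Bernstein's inequality bounds the remaining error by $p_v^\pm/20+\delta$. $\square$

**Proof of Lemma 6.** It suffices to bound the rate by $2\,\mathbb Ek$ when all $\kappa_u=1$. Consider matchings with one distinguished free column. Group them by the set of matched rows and by the set of columns that are matched or distinguished. Moves into the distinguished column act reversibly on each group, the vacated column becoming distinguished. We show that their mean rate in each group is at most 2.

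Suppose not. Give each transition weight equal to its state weight times its rate. Then the undirected transitions of the group outweigh its states. Take a minimal set of states that is outweighed by its internal transitions. Every state in this set has internal rate greater than 1, or else it could be removed.

Fix one state $M_0$ in the set, and let $S$ consist of its distinguished column. We maintain, for each $v\in S$, a state $M_v$ in the set that has distinguished column $v$ and agrees with $M_0$ outside $S$. Whenever an internal move from some $M_v$ vacates a column outside $S$, add that column and record the new state.

At the end, every $M_v$ matches the same $|S|-1$ rows into $S$. Each $v\in S$ receives total $P$-weight greater than 1 from those rows. This contradicts the fact that each row sums to 1. $\square$

## 6. ANALYSIS OF THE SCALING PROCEDURE

The noise in the gradient estimates is a flow on the sampled Laplacian. We first bound the cumulative effect of such flows. The use of an entropy potential is suggested by the cut-matching game [17], and the statement is related to the localization of electrical flows [23].

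**Lemma 12.** *Let $L_1,\dots,L_T$ be Laplacians of weighted multigraphs on $n$ vertices, with weighted degrees at most 1. Orient the edges arbitrarily, and let $f_t=\sum w_{ab}(e_a-e_b)$, summed over the edges of $L_t$. Put $Q_t=I+\sum_{i\le t}L_i$. Then*
$$\sum_tf_t^TQ_{t-1}^{-1}f_t=O(n\log^4(nT)).$$

**Proof.** Since $Q_t\preceq3Q_{t-1}$, we may replace $Q_{t-1}$ by $Q_t$. For $r>0$ define
$$\Psi_r(Q)=\min_{\xi_1,\dots,\xi_n}\Bigl[r\sum_{a,b}Q_{ab}\langle\xi_a,\xi_b\rangle+\sum_a\ln\sum_be^{-|\xi_a-\xi_b|^2}\Bigr],$$
where the $\xi_a$ are Euclidean vectors of any dimension. The minimum is attained for $Q\succ0$, and it lies in $[0,n\ln n]$.

Take a minimizer for $Q_t$. Call an edge $ab$ of $L_t$ *long* if $|\xi_a-\xi_b|^2>1/(9\ln2n)$, and *short* otherwise. Let $W_{t,r}$ be the total weight of the long edges. Using the same vectors for $Q_{t-1}$ gives
$$rW_{t,r}\le9\ln(2n)\,\bigl(\Psi_r(Q_t)-\Psi_r(Q_{t-1})\bigr).$$
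Hence $\sum_trW_{t,r}=O(n\log^2n)$.

Let $\nu_a$ be the distribution with $\nu_a(b)\propto e^{-|\xi_a-\xi_b|^2}$. Appending a small multiple of $\phi\in\mathbb R^n$ as a new coordinate cannot lower the objective. Therefore
$$\sum_ao_a\le r\|\phi\|_{Q_t}^2,\qquad\text{where }o_a=\sum_b\nu_a(b)(\phi_a-\phi_b)^2 .$$

Let $ab$ be short, with the normalizer of $\nu_a$ at least that of $\nu_b$. At least half the mass of $\nu_a$ lies within distance $\sqrt{\ln2n}$ of $\xi_a$, and there $\nu_b\ge\nu_a/e$. It follows that $(\phi_a-\phi_b)^2\le4e(o_a+o_b)$. By the degree bound, the short edges contribute $O(r)\|\phi\|_{Q_t}^2$ to $\|\phi\|_{L_t}^2$.

Use the scales $r_j=2^{-j}$ for $0\le j\le\lceil\log_2T\rceil$, and classify each edge by the first scale at which it is long. Class $j$ has weight at most $W_{t,r_j}$ and contributes $O(r_j)\|\phi\|_{Q_t}^2$. For $j=0$ this holds because $L_t\preceq Q_t$. The edges that are never long have weight at most $n$ and contribute $O(1/T)\|\phi\|_{Q_t}^2$. Cauchy–Schwarz now gives
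$$\langle f_t,\phi\rangle^2\le O(\log2T)\Bigl(\frac nT+\sum_jr_jW_{t,r_j}\Bigr)\|\phi\|_{Q_t}^2 .$$
Maximize over $\phi$ and sum over $t$. $\square$

We return to figure 1. Write $F=\Phi(\cdot,\delta^2)$, and take $x^*$ from Lemma 3, so that $\|x^*-x_0\|_\infty\le R$. In round $t$, let $\nabla$, $H_t$ and $d$ refer to the point $y_t$. Call $v$ *heavy* if $s_{t,v}\ne0$ and *light* otherwise. Put
$$\beta_t=\sum_{v\text{ heavy}}d_v,\qquad w_t=z_t-z_{t-1},$$
$$C_t=\frac\gamma2\|z_{t-1}-y_t\|_{H_t}^2+\gamma\delta|w_t|^2+\frac K4\beta_t+\frac\delta{2n}U(z_{t-1}).$$

**Lemma 13.** *Always $\|z_t-x_0\|_\infty\le D$, and $x_t,y_t$ lie within $\ell_\infty$ distance $D+K$ of $x_0$. Moreover,*
$$\mathbb E\Bigl[N_TF(x_T)+\sum_tC_t\Bigr]\le2N_0G .$$

**Proof.** Drop the index $t$ from $y,w,L,L^\circ,H,\beta$, and put $Q=\rho I+S_{t-1}$. The optimality of $z_t$ and the upper bound in step 7 give
$$\begin{aligned}B_t(x^*,z_t)-B_{t-1}(x^*,z_{t-1})\le{}&\langle g+g^\circ,x^*-z_t\rangle-\tfrac12\|w\|_Q^2\\&+\tfrac\gamma2\bigl(\|x^*-y\|_L^2-\|z_t-y\|_L^2+\|x^*-z_{t-1}\|_{L^\circ}^2\bigr).\end{aligned}\tag{7}$$

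Suppose the earlier iterates satisfy the stated bounds. Then the right side is at most $n^{O(1)}$, since the term $-\frac12\|w\|_Q^2$ controls the part that is linear in $w$. But $B_t(x^*,z)$ grows exponentially in $\|z-x_0\|_\infty/R$. Hence $\|z_t-x_0\|_\infty=O(R\log n)\le D$. The bounds on $x_t$ and $y_t$ follow because they are weighted averages. In particular, every step of $x$ or $y$ has $\ell_\infty$ norm $O(1/\Lambda)$.

All quantities are now polynomially bounded, so failures of Lemma 5 contribute negligibly to expectations. Lemma 2(ii) gives $|\nabla_v|\ge d_v-2\delta$, and a survey errs by at most $d_v/10+2\delta$. Therefore:

- a light column has $d_v\le50\delta$;
- a heavy column has $d_v\ge30\delta$ and $s_{t,v}\nabla_v\ge d_v/2$.

Since $x_t=y+(w-Ks_t)/N_t$, Lemma 2(iii) and (iv) give
$$N_tF(x_t)\le N_tF(y)+\langle\nabla,w\rangle-K\beta/2+O(\gamma)(\delta|w|^2+K^2\beta).$$
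Convexity and step 1 give
$$N_tF(y)\le N_{t-1}F(x_{t-1})+F(y)+\langle\nabla,z_{t-1}-y\rangle .$$
Let $V_t=N_tF(x_t)+B_t(x^*,z_t)$. Adding these two inequalities to (7) yields
$$V_t-V_{t-1}\le\langle g-\nabla,x^*-z_{t-1}\rangle+E_1+E_2+E_3+E_4,$$
where
$$\begin{aligned}
E_1&=F(y)+\langle\nabla,x^*-y\rangle+\tfrac\gamma2\|x^*-y\|_L^2,\\
E_2&=\langle g^\circ,x^*-z_{t-1}\rangle+\tfrac\gamma2\|x^*-z_{t-1}\|_{L^\circ}^2,\\
E_3&=-\langle g-\nabla+g^\circ,w\rangle-\tfrac14\|w\|_Q^2,\\
E_4&=-\tfrac\gamma2\|z_t-y\|_L^2-\tfrac14\|w\|_Q^2-K\beta/2+O(\gamma)(\delta|w|^2+K^2\beta).
\end{aligned}$$
Condition on the earlier rounds and on the first survey. Then $\mathbb Eg=\nabla$ and $\mathbb EL=2H$, so the first term has mean zero.

*The term $E_1$.* Since $\|x^*-y\|_\infty\le3K$ and $\gamma=1/(\Lambda K)$, Lemma 2(iv) gives $\mathbb EE_1\le F(x^*)\le3\delta n$.

*The term $E_2$.* For an active entry put $\Delta=\ell_e(z_{t-1})-\ell_e(x^*)$, so that $\gamma|\Delta|\le1$. Its contribution is at most $\delta$ times
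$$-\Delta+\tfrac12|\Delta|\le\tfrac32\ell_e(x^*)_+-\tfrac12\ell_e(z_{t-1})_+ .$$
Each entry is examined with probability $1/n$. By (1),
$$\mathbb EE_2\le O(\delta n\log n)-\frac\delta{2n}U(z_{t-1}).$$

*The term $E_3$.* Bound $E_3$ by its maximum over $\|w\|_\infty\le2D$, which is a convex function of $g-\nabla+g^\circ$. By Jensen's inequality we may then replace $\nabla$ by the mean charge $g'$ of the third survey.

The vector $g-g'+g^\circ$ is the weighted sum of the oriented edges of $L+L^\circ$. The edges of $L$ with a heavy end have total weight $O(\beta)$. Let $f_t$ be the sum over all the other edges, which form a graph with weighted degrees $O(\delta)$. (If a survey fails, take this graph to be empty.) Then
$$\mathbb EE_3\le\mathbb Ef_t^TQ^{-1}f_t+O(D\beta).$$

*The term $E_4$.* We have $\|z_t-y\|_L^2\ge\frac12\|z_{t-1}-y\|_L^2-\|w\|_L^2$ and $\|w\|_L^2=O(\delta|w|^2+D^2\beta)$. Since $Q\succeq\Lambda\gamma\delta I$,
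$$\mathbb EE_4\le-\tfrac\gamma2\|z_{t-1}-y\|_H^2-\gamma\delta\,\mathbb E|w|^2-K\beta/3 .$$

As $K=\Lambda D$, the four bounds combine to give
$$\mathbb E[V_t-V_{t-1}+C_t]\le O(\delta n\log n)+\mathbb Ef_t^TQ^{-1}f_t .$$
Apply Lemma 12 to the graphs supporting the $f_t$, with weights divided by a constant times $\delta$. By the lower bound in step 7, the last terms sum to $O(\gamma^{-1}\delta n\log^4n)$. Finally, $V_0\le N_0G+\rho R^2n$. Since $\delta n=G/\Lambda^5$, the total is at most $2N_0G$. $\square$

**Proof of Lemma 8.** We use the heavy-hitter structure of van den Brand et al. [5, Lemma 5.1], together with dyadic time windows as in that work.

The structure stores non-negative edge scales $\lambda_e$. It has nearly linear initialization time, and changes a scale in $\tilde O(1)$ amortized time. Given $w$ and $\zeta$, it reports with high probability exactly the edges $e=(u,v)$ with $\lambda_e|w_v-w_u|\ge\zeta$. A query costs
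$$\tilde O\Bigl(n+\zeta^{-2}\sum_e\lambda_e^2(w_v-w_u)^2\Bigr),$$
where $\tilde O$ also absorbs the logarithm of the ratio of the extreme non-zero scales.

For each $j\le\log_2J$, keep one copy and cut time into windows of length $2^j$. To *refresh* an entry is to set $\hat\ell_e=\ell_e$. In copy $j$, an entry refreshed after the start of the current window has scale zero. Every other entry has scale $1/(1+(\hat\ell_e)_-)$.

When windows end, query their copies in increasing order of length. Use the displacement of $\theta$ over the window, with threshold
$$\zeta=\frac1{(1+4\ln n)(2\log_2J+2)},$$
and refresh every reported entry.

The time since an entry was last refreshed is a union of at most $2\log_2J+2$ windows in which it went unreported. Hence
$$|\ell_e-\hat\ell_e|\le\frac{1+(\hat\ell_e)_-}{1+4\ln n},$$
which implies the stated accuracy.

At a query, an entry with non-zero scale has scaled displacement at most 2. Indeed, the window is either a single step or the union of two halves in which the entry went unreported. Throughout the window its scale is within a constant factor of $\sigma'(\ell_e)$. So the sum of squares is at most a constant times the movement in the window. This bounds both the query costs and the number of refreshes. $\square$

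**Proof of Theorem 7.** By Lemma 13 and Markov's inequality, with probability $1-O(1/\Lambda)$ we have
$$F(x_T)\le G/2\qquad\text{and}\qquad\sum_tC_t\le2\Lambda N_0G.\tag{8}$$
We draw three consequences from the second inequality.

First, $\sum_t\beta_t=\tilde O(G)$. The same therefore holds for $\beta_t'$, the sum of those $d_v$ that exceed $50\delta$.

Second, $y_{t+1}-y_t=(x_t-y_t)+(z_t-x_t)/N_{t+1}$. Lemma 2(iii) then gives $\|y_{t+1}-y_t\|_{H_t}^2=O(\gamma C_t)$. These squared lengths sum to $\tilde O(G)$.

Third, the movement of $y_1,\dots,y_T$ is $\tilde O(n^2)$. To see this, let $\chi_{e,t}$ indicate that one of the two indices of $e$ is heavy in round $t$. Then
$$\sum_{e,t}\chi_{e,t}\le\frac{2n}\delta\sum_t\beta_t=\tilde O(n^2).$$
By step 6,
$$\ell_e(x_t)-\ell_e(x_{t-1})\le\gamma\bigl(\ell_e(z_t)_++\ell_e(x_{t-1})_-\bigr)+\chi_{e,t}.$$
The derivative $\sigma'(\ell)=1/(1+\ell_-)$ changes by a bounded factor in a step. So $\sigma(\ell_e)$ increases by at most $O(\gamma+\gamma\ell_e(z_t)_++\chi_{e,t})$. By (8), these increases sum to $\tilde O(n^2)$ over all $e$ and $t<T$. The total decrease exceeds the total increase by at most $U(x_0)+O(n^2\log n)$, which (1) bounds. The identity
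$$N_{t+1}(y_{t+1}-x_t)=N_{t-1}(x_t-x_{t-1})+Ks_t$$
transfers the bound from $x$ to $y$.

The running totals of these three quantities, up to the point $y_t$, are determined before round $t$ begins. We count expected work until one of them first exceeds its bound. Under (8) this never happens. While we count, $\mathbb Ek\le50\delta n+\beta_t'=\tilde O(G)$.

*Moving the sampler.* Put $w=y_{t+1}-y_t$ and $\nu=\|w\|_{H_t}^2$. By Lemma 2(iv),
$$\ln\sum\frac{\pi_{y_t}^2}{\pi_{y_{t+1}}}=\ln\mathbb Ee^{\langle w,q\rangle}+\ln\mathbb Ee^{-\langle w,q\rangle}=O(\nu).$$
The algorithm needs an upper estimate of $\nu$. For independent samples, $\xi=\langle w,q(X)-q(X')\rangle$ satisfies $\mathbb E\xi^2=2\nu$. If $\nu\ge1$, Lemma 2(iv) applied to $\pm w/\sqrt\nu$ gives $\mathbb E\xi^4=O(\nu^2)$. Then $\Pr(\xi^2\ge\nu)=\Omega(1)$ by the Paley–Zygmund inequality.

So one plus the largest of $O(\log n)$ independent values of $\xi^2$ exceeds $\nu$, except with negligible probability. Its second moment is $\tilde O(1+\nu^2)$. We choose the run length from this estimate. By section 2.2 the expected cost is $\tilde O((1+\nu)(n+G/\eta))$, which sums to $\tilde O(n^2)$.

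*The surveys.* By Lemma 6, the moves in a round cost $\tilde O(G/\eta)$ in expectation. The snapshots and their components cost $\tilde O(n/\delta)$. Both are $\tilde O(n^2/G)$.

It remains to generate moves of type 3. We use the rates $4e^{\ell_{uv}}/\alpha_u$, for which $1\le\kappa_u\le11$. The entry with the $j$-th largest stored weight in its row has rate at most $11/j$. Propose it at rate $11\cdot2^{-\lfloor\log_2j\rfloor}$ and accept with the appropriate probability.

An update of $\hat\ell_e$ changes $O(\log n)$ of these proposal rates, so they can be kept in trees by column. Their total is $O(n\log n)$. Columns with $d_v\le50\delta$ therefore generate $\tilde O(\tau\delta n)=\tilde O(n/\delta)$ expected proposals.

Once any column has generated $n$ proposals in a round, we tabulate its exact rates. Its only further rejections involve free rows, and over all columns these occur at rate at most $11k$. Thus each of the at most $\beta_t'/\delta$ remaining columns adds $\tilde O(n)$ work. Over all rounds this is $\tilde O(nG/\delta)=\tilde O(n^2)$.

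*Step 5.* We use [8, Theorem 3.2]. It applies to convex functions whose Hessian is diagonally dominant, has non-positive off-diagonal entries, and changes by a factor of at most $e^2$ over unit $\ell_\infty$ distance. It minimizes them in time nearly linear in the cost of forming the Hessian. That time is multiplied by the $\ell_\infty$ radius of the initial level set and by a logarithm of the accuracy.

In the variable $(z-x_0)/R$, our objective is of this kind and has radius $O(\log n)$. Its Hessian has $\tilde O(n/\delta)$ non-zero entries. We can therefore solve it in time $\tilde O(n/\delta)$, adding only a negligible term to (7).

*Step 7.* In nearly linear time, a Laplacian $L$ can be replaced by one with $\tilde O(n)$ edges that lies between $(1-1/\Lambda)L$ and $L$ [24]. Keep $S_t$ as a sum of $O(\log T)$ blocks, as in a binary counter. Sparsify each new block and each merged pair. Every summand is sparsified $O(\log T)$ times and so retains at least half its value. The amortized cost is $\tilde O(n/\delta)$ per round.

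Since $Tn/\delta=\tilde O(n^2)$, the expected work, including that of Lemma 8, is $\tilde O(n^2)$. One more application of Markov's inequality proves the theorem. $\square$
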